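# The price of time-invariance for passive loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the energy that an arbitrary passive load can extract from a linear $n$-port with the energy that a linear time-invariant passive load can extract in the long run. Let the $n$-port satisfy the first two of the three conditions for a positive-real pair, as every passive system does, and let the loads start with no energy. We show that the ratio is at most $4(2k+1)^2$, where $k$ is the number of damped modes in the open-circuit response. For lossless transfer functions the bound is $(2k+1)^2$, which is sharp. This value is also approached by RC one-ports. We then characterize, with no controllability assumption, the systems that yield only bounded energy to passive loads of bounded initial energy.

*Keywords:* Passive system; Positive-real pair; Energy extraction; Broadband matching; Behavior.

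## 1 Introduction

The available energy of a system is the most that can be withdrawn from it by any choice of future trajectory (Willems, 1972). Hughes (2017), cited below as [H], determined exactly when this is finite for a linear system that need not be controllable. The answer is that the system must be described by a *positive-real pair*. The corresponding extraction problem is solved in Hughes (2018).

These results place no restriction on the device that withdraws the energy. A physical load, however, cannot lend energy that it does not have. If it is a network of resistors, inductors, capacitors, transformers and gyrators (an RLCTG network), then it is also linear and time-invariant. The second restriction underlies the matching bounds of Fano (1950) and Youla (1964), and switched circuits are known to do better (Guyomar et al., 2005; Shlivinski and Hadad, 2018). We ask how much better they can do. *Given a linear system and its past, by what factor can a nonlinear or time-varying passive load outperform the best RLCTG load?*

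We answer this for systems satisfying the first two conditions for a positive-real pair, with loads that start with no energy.

1. The factor is at most $4(2k+1)^2$, where $k$ counts the damped modes in the open-circuit response. The bound does not involve the number of ports or the element values. If the transfer function is lossless, then the factor is at most $(2k+1)^2$ (Theorem 6).
2. The constant $(2k+1)^2$ is best possible, and is also approached by RC one-ports (Theorem 7).

We also show that the two classes of load agree on whether the extractable energy is finite, and we give an algebraic test for this (Theorem 9). The test retains only the memoryless part of the third condition for a positive-real pair.

Section 2 recalls the result of [H], and Section 3 defines the two classes of load. The theorems are stated and compared with earlier work in Section 4. Section 5 relates both classes to one semidefinite program, and Section 6 completes the proofs. Standard facts are collected in the Appendix as notes A1–A4.

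We write $\mathbb C_+$, $\overline{\mathbb C}_+$ and $\mathbb C_-$ for the open right, closed right and open left half-planes. $A^*$ is the conjugate transpose of $A$, $A^{-*}=(A^*)^{-1}$, $\operatorname{sym}A=\frac12(A+A^T)$, and $|A|$ is the Euclidean (Frobenius) norm. For a rational matrix, $Z^\star(\xi)=Z(-\xi)^T$, and PR means positive-real. If $Z$ is proper, then $Zu$ is its response from rest to the input $u$. We consider behaviors
$$\mathcal B=\{(i,v)\mid P(\tfrac d{dt})i=Q(\tfrac d{dt})v\},\qquad P,Q\in\mathbb R^{n\times n}[\xi].\tag{1.1}$$
Solutions are weak and locally square integrable, so that energy integrals exist. The *order* $d$ of $\mathcal B$ is the largest degree of an $n\times n$ minor of $[P\ \ {-Q}]$.

## 2 The passive behavior theorem

A *past* is the restriction to $t<0$ of a trajectory of $\mathcal B$. Its *futures* are the restrictions to $t\ge0$ of the trajectories with that past. The energy extracted along a future is
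$$U(t)=-\int_0^t i^Tv\,d\tau .$$
Following [H, Definition 5], $\mathcal B$ is *passive* if, for each past, $U(t)$ is bounded above over all futures and all $t\geq 0$.

**Theorem 1** ([H, Theorem 9]). *$\mathcal B$ is passive if and only if $(P,Q)$ is a positive-real pair, that is:*

- **(P1)** *$P(\lambda)Q(\lambda)^*+Q(\lambda)P(\lambda)^*\ge0$ for all $\lambda\in\overline{\mathbb C}_+$.*
- **(P2)** *$[P\ \ {-Q}](\lambda)$ has rank $n$ for all $\lambda\in\overline{\mathbb C}_+$.*
- **(P3)** *If $p\in\mathbb R^n[\xi]$ and $\lambda\in\mathbb C$ satisfy $p^T(PQ^\star+QP^\star)=0$ and $p(\lambda)^T[P\ \ {-Q}](\lambda)=0$, then $p(\lambda)=0$.*

*In this case, after current and voltage are interchanged at some ports, $Q$ is nonsingular and $Q^{-1}P$ is proper.*

The proof in [H] that (P3) is necessary uses futures of arbitrarily large amplitude. A passive load may be unable to produce them.

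**Example 2.** Let $P=\xi+1$ and $Q=\xi(\xi+1)$. This is a unit capacitor in series with a voltage source proportional to $e^{-t}$. Conditions (P1) and (P2) hold, and (P3) fails.

Take a past whose open-circuit voltage is $2e^{-t}-1$. Draw a charge $q$ quickly at $t=0$ and return it much later. The net energy extracted approaches $2q$, which is unbounded in $q$. But in the meantime the load must supply $\frac12q^2-q$.

Section 6 shows that, for passive loads starting with no energy, the supremum of the extracted energy is $\frac92$. For linear time-invariant ones it is $\frac12$.

## 3 Passive loads

A passive load that holds energy $E$ at time $0$ can never have supplied more than $E$ in total. We impose no other restriction.

**Definition 3.** Fix a past and $E\ge0$. Then $W(E)$ is the supremum of $U(t_1)$ over all $t_1\ge0$ and all futures that satisfy $U(t)\ge-E$ for all $t\ge0$.

Conversely, each such future is produced by a lossless load with any initial energy $E'>E$. Indeed, take a unit capacitor with voltage $\zeta=\sqrt{2(E'+U)}$ behind a transformer with time-varying turns ratios $v/\zeta$.

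**Definition 4.** A *linear load* is a finite-dimensional system
$$\dot\zeta=A_L\zeta+B_Lu_L,\qquad y_L=C_L\zeta+D_Lu_L,$$
together with an energy $\zeta^TX\zeta$, $X>0$, that satisfies $\frac d{dt}\zeta^TX\zeta\le u_L^Ty_L$. Here $(u_L,y_L)$ is $(-i,v)$, possibly with the two variables interchanged at some ports.

For a fixed past, $W_{\rm lin}(E)$ is the supremum of $\liminf_{t\to\infty}U(t)$ over the futures that are also trajectories of a linear load with initial energy at most $E$.

Empty suprema are taken to be zero. Every linear load is realized by an RLCTG network, and every proper PR matrix is the transfer function of a linear load (Anderson and Vongpanitlerd, 1973).

Clearly $W_{\rm lin}(E)\le W(E)$. Neither quantity changes when current and voltage are interchanged at a port. In both definitions the load may be designed for the given past. Definition 4 uses the long-run energy because disconnecting a load at a chosen instant is itself a time-varying operation.

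## 4 The main theorems

We first describe the futures by a Thévenin equivalent. For a proper PR matrix $Z$, we denote the imaginary axis poles by $j\omega_l$ and their residues by $R_l$.

**Lemma 5.** *Let (P1) and (P2) hold. After current and voltage are interchanged at some ports, $Q$ is nonsingular and $Z=Q^{-1}P$ is proper and PR. Each past determines a solution $s$ of $Q(\frac d{dt})s=0$ such that its futures are*
$$i=-u,\qquad v=s-Zu,\qquad u\text{ locally square integrable},\tag{4.1}$$
*and every solution $s$ arises from some past. Moreover, $s=e+e_0$, where $e$ decays exponentially and $e_0(t)=\sum_lR_l\gamma_le^{j\omega_lt}$ for some $\gamma_l\in\mathbb C^n$.*

Fix any such interchange. We call $s$ the *open-circuit response*. Its *number of damped modes* $k$ is the McMillan degree of the Laplace transform of $e$. Thus $k\le\deg\det Q=d$.

We say that the transfer function is *lossless* if $PQ^\star+QP^\star=0$. In that case $Z$ has no poles in $\mathbb C_-$, so $k$ is at most the number of uncontrollable modes of $\mathcal B$.

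**Theorem 6 (Price of time-invariance).** *Let (P1) and (P2) hold, and fix a past whose open-circuit response has $k$ damped modes. Let $\kappa=1$ if the transfer function is lossless, and $\kappa=2$ otherwise. Then, for all $E\ge0$,*
$$\sqrt{E+W(E)}\le\sqrt E+\kappa\,(2k+1)\sqrt{W_{\rm lin}(0)} ,$$
*where infinite values are allowed. In particular,*
$$W_{\rm lin}(0)\le W(0)\le\kappa^2(2k+1)^2\,W_{\rm lin}(0).$$

**Theorem 7 (Sharpness).** *Let $k\ge1$ and $\delta>0$. Each of the following classes contains a system of order $k+1$, with a past whose open-circuit response has $k$ damped modes, such that $0<W_{\rm lin}(0)<\infty$ and*
$$W(0)\ge\big((2k+1)^2-\delta\big)W_{\rm lin}(0):$$

1. *one-ports that satisfy (P1) and (P2) and have a lossless transfer function;*
2. *controllable RC one-ports.*

Hence, over passive systems of order $d\geq 2$ with any number of ports, the supremum of $W(0)/W_{\rm lin}(0)$ lies between $(2d-1)^2$ and $4(2d+1)^2$.

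The last theorem determines when these energies are finite.

**Definition 8.** $(P,Q)$ is a *weak positive-real pair* if it satisfies (P1), (P2) and

- **(P3°)** If $p\in\mathbb R^n(\xi)$ and $c_1,c_2\in\mathbb R^n$ satisfy $p^T[P\ \ {-Q}]=[c_1^T\ \ c_2^T]$ and $c_1^Tc_2=0$, then $p$ is polynomial.

A law $c_1^Ti+c_2^Tv=0$ with $c_1^Tc_2=0$ is of the kind obeyed by short circuits, open circuits, transformers and gyrators. Condition (P3°) says that if the controllable part of $\mathcal B$ obeys such a law, then so does $\mathcal B$.

**Theorem 9.** *For any $\mathcal B$ as in (1.1), the following are equivalent:*

1. *$W(E)<\infty$ for every past and every $E\ge0$.*
2. *$W_{\rm lin}(E)<\infty$ for every past and every $E\ge0$.*
3. *$(P,Q)$ is a weak positive-real pair.*

**Remark 10.** Optimal harvesting by linear controllers is studied in Scruggs (2010), and feedback under a running energy constraint in Ligeikis and Scruggs (2024). Shlivinski and Hadad (2018) and Olguin-Lopez et al. (2026) give time-varying designs that exceed the Bode–Fano bound. The preprint arXiv:2612.38205 gives sum rules for reflection from particular modulated loads. We know of no earlier bound, in terms of the number of modes alone, on the ratio between the optimum over all passive loads and the optimum over time-invariant ones.

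The necessity of (P1) in Theorem 9 is a form of the converse passivity theorem of Colgate and Hogan (1988). The argument for (P2) is taken from [H].

**Remark 11.** Three known ideas enter the proofs.

- Linear loads are constructed by positive-real interpolation (Youla and Saito, 1967; Ball et al., 1990).
- The number $2k+1$ is familiar as the sharp ratio between the peak gain and the RMS gain of a stable system of order $k$ (Boyd and Doyle, 1987; see also Glover et al., 1988). We borrow the estimate (5.10) and the all-pass extremal functions from that theory.
- The switching strategy for Theorem 7 is a form of the pre-biasing used in piezoelectric harvesters (Dicken et al., 2012).

The new step is in Lemmas 14 and 15. It turns a Lagrange multiplier for the time-invariant problem into a bound valid for every passive load.

## 5 Passive loads and a semidefinite program

**Proof of Lemma 5.** Write $P=D\tilde P$ and $Q=D\tilde Q$ with $\tilde P,\tilde Q$ left coprime. By (P2), $D$ is nonsingular on $\overline{\mathbb C}_+$, so $(\tilde P,\tilde Q)$ satisfies (P1). It satisfies (P2) and (P3) by coprimeness. Theorem 1 gives the interchange, and $Z=\tilde Q^{-1}\tilde P$ is PR because it is the transfer function of a passive system.

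By [H, Lemma 12 and notes D3, D4], $\mathcal B$ has an observable realization with input $i$, and this realization is stabilizable by (P2). The past determines the state at time $0$, and $s$ is the free response from that state. Each solution $s$ arises from the past of the trajectory $(0,s)$.

Split the realization into blocks with spectrum in $\mathbb C_-$ and in $\overline{\mathbb C}_+$. The first block gives $e$. The second is controllable and observable, so it is a minimal realization of $\sum_lR_l/(\xi-j\omega_l)$. Its free responses can therefore be produced from rest by an earlier input, and so have the form $e_0$. ∎

In the rest of this section we study (4.1) for a proper PR matrix $Z$ and any source $s=e+e_0$ of the above form. We use the measure $m$, the inner product $\langle\cdot,\cdot\rangle$ and the subspace $\mathcal N$ of notes A1–A3. Let $\gamma(\omega_l)=\gamma_l$, and let $\gamma(\omega)=0$ elsewhere. Then
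$$e_0(t)=2\Re\int dm\,\gamma\,e^{j\omega t}.$$

Choose a controllable realization of $e$, of dimension $k$, whose Gramian is the identity:
$$e=Cy,\qquad y(t)=e^{Ft}g,\qquad \operatorname{spec}F\subset\mathbb C_-,\qquad F+F^T+gg^T=0.\tag{5.1}$$
These matrices are empty if $k=0$. Put
$$G=G(\omega)=F-j\omega I,\qquad \mathcal G(A)=\int_0^\infty e^{Ft}(\operatorname{sym}A)\,e^{F^Tt}dt .$$

The *moment* of a signal $w$ is $[w]=\int_0^\infty wy^Tdt$. Thus $[e]=C$, and we put $C_0=[e_0]$. If $H$ is the impulse response of $Z-Z(\infty)$, define
$$\mathcal Z(K)=Z(\infty)K+\int_0^\infty H(\tau)Ke^{F^T\tau}d\tau,\qquad K\in\mathbb R^{n\times k}.$$
Then $[Zu]=\mathcal Z([u])$. Also, for $h\in\mathbb R^k$, the response of $Z$ from $t=-\infty$ to the input $Ke^{-F^Tt}h$ is $\mathcal Z(K)e^{-F^Tt}h$. Applying note A2 to this input at $t=0$ gives
$$h^T\mathcal G(K^T\mathcal Z(K))h=\|KG^{-*}h\|^2.\tag{5.2}$$

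Now define
$$\Pi(K)=\mathcal G\big(K^T(C+C_0-\mathcal Z(K))\big),$$
$$\Gamma=\|\gamma\|^2+\sup\{\operatorname{tr}K^TC\mid\Pi(K)\ge0\}.\tag{5.3}$$
By (5.2), $\Pi$ is a concave quadratic matrix function, and (5.3) is a semidefinite program.

We call the source *regular* if $\mathcal G((C+C_0)^T(C+C_0))>0$. In that case $\Pi(\epsilon(C+C_0))>0$ for small $\epsilon>0$. By concavity, the supremum in (5.3) is then unchanged if we require $\Pi(K)>0$.

The next two lemmas construct a linear load from a strictly feasible $K$.

**Lemma 12.** *Let $F$ be any real matrix with spectrum in $\mathbb C_-$, and let $K,V$ satisfy $X=\mathcal G(K^TV)>0$. Then*
$$\dot\zeta=-F^T\zeta+\tfrac12X^{-1}(K+V)^T(u-K\zeta),\qquad v=V\zeta+(u-K\zeta)$$
*is an asymptotically stable linear load with energy $\zeta^TX\zeta$. It has the trajectories $\zeta=e^{-F^Tt}h$, $u=K\zeta$, $v=V\zeta$.*

**Proof.** Since $FX+XF^T=-\operatorname{sym}K^TV$, we have
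$$u^Tv-\tfrac d{dt}\zeta^TX\zeta=|u-K\zeta|^2.$$
Let $h$ be an eigenvector of the state matrix with eigenvalue $\lambda\in\overline{\mathbb C}_+$. This identity with $u=0$ gives $\Re\lambda=0$ and $Kh=0$. Then $-F^Th=\lambda h$, which is impossible. The last assertion follows by substitution. ∎

**Lemma 13.** *Let the source be regular, and let $\Gamma'<\Gamma$. Let $\kappa=1$ if $Z+Z^\star=0$, and $\kappa=2$ otherwise. There is a proper PR matrix $Z_1$, with $(Z+Z_1)^{-1}$ proper, such that the load $v=Z_1u$ achieves $\liminf_{t\to\infty}U(t)\ge\Gamma'/\kappa^2$.*

**Proof.** Choose $K$ with $\Pi(K)>0$ and $\|\gamma\|^2+\operatorname{tr}K^TC\ge\Gamma'$. Put $V=C+C_0-\mathcal Z(K)$. For small $\epsilon>0$, Lemma 12 applies to $K$ and $V-\epsilon K$. Let $Z_L$ be $\epsilon I$ plus the transfer function of the resulting load. Then $Z_L$ has all its poles in $\mathbb C_-$, and $\mathcal Z_L(K)=V$.

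The Hermitian part of $Z+Z_L$ is at least $\epsilon I$ on $\mathbb C_+$. So $Y=(Z+Z_L)^{-1}$ is bounded there, and is therefore proper with all its poles in $\mathbb C_-$. Taking residues in $Y(Z+Z_L)=I$ gives $Y(j\omega_l)R_l=0$. Hence $u=Ys$ decays exponentially.

Taking moments gives
$$(\mathcal Z+\mathcal Z_L)([u])=C+C_0=(\mathcal Z+\mathcal Z_L)(K).$$
The corresponding map for $Y$ inverts $\mathcal Z+\mathcal Z_L$. So $[u]=K$, and $\int_0^\infty u^Te\,dt=\operatorname{tr}K^TC$.

Let $x$ be as in note A2. The signal $Zu-e_0=e-Z_Lu$ tends to zero, and hence so does
$$\sum_lR_l\big(x(\omega_l,t)-\gamma_le^{j\omega_lt}\big).$$
Each $x(\omega_l,t)e^{-j\omega_lt}$ converges, so each term of this sum tends to zero. Therefore
$$\int_0^tu^Te_0\,d\tau=2\langle x(t),\gamma e^{j\omega t}\rangle\to2\|\gamma\|^2,$$
and
$$\int_0^\infty u^Ts\,dt=\operatorname{tr}K^TC+2\|\gamma\|^2.\tag{5.4}$$

If $Z+Z^\star=0$, take $Z_1=Z_L$. The measure $m$ is then purely atomic, so $\|x(t)\|\to\|\gamma\|$ and
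$$U(t)=\int_0^tu^Ts\,d\tau-\|x(t)\|^2\to\operatorname{tr}K^TC+\|\gamma\|^2\ge\Gamma'.$$

Otherwise take $Z_1=Z+2Z_L$. The current is then $u/2$, and
$$U(t)=\tfrac14\int_0^tu^T(Z+2Z_L)u\,d\tau\ge\tfrac14\int_0^tu^Ts\,d\tau.$$
The result follows from (5.4). ∎

The bound for arbitrary loads rests on two identities. Their right-hand sides do not depend on $\omega$, which is why the final constant does not depend on $Z$.

**Lemma 14.** *Let $F,g$ be as in (5.1), and let $\Lambda\ge0$ be real. Put*
$$M=\int_0^\infty e^{F^Tt}\Lambda e^{Ft}dt,\qquad \Sigma=(I+M)^{-1},$$
$$L=\begin{bmatrix}\Lambda^{1/2}G^{-1}\Sigma\\ g^TG^{-*}(I-\Sigma)\end{bmatrix},\qquad \alpha=Lg+\begin{bmatrix}0\\1\end{bmatrix},\qquad\beta=LG .$$
*Then, for every real $\omega$,*
$$\alpha^*\alpha=1,\qquad \beta^*\beta=-F^T(I-\Sigma)-(I-\Sigma)F.$$

**Proof.** We have $G+G^*=-gg^T$ and $G^*\Sigma^{-1}+\Sigma^{-1}G=-gg^T-\Lambda$. With $\rho=g^TG^{-1}\Sigma$, the second equation gives
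$$\Sigma G^{-*}\Lambda G^{-1}\Sigma=-G^{-1}\Sigma-\Sigma G^{-*}-\rho^*\rho.\tag{5.5}$$
The first gives $G^{-*}+G^{-1}=-G^{-*}gg^TG^{-1}$. Hence
$$g^TG^{-*}=-\theta g^TG^{-1},\qquad\text{where }\theta=1+g^TG^{-*}g.$$
Multiplying on the right by $g$ gives $\theta-1=-\theta(\bar\theta-1)$, so $|\theta|=1$.

It follows that the last entry of $\alpha$ is $\theta(1+\rho g)$, and the last row of $\beta$ is $-\theta(g^T-\rho G)$. By (5.5),
$$\alpha^*\alpha=-2\Re(\rho g)-|\rho g|^2+|1+\rho g|^2=1 .$$
Also, $-G^*G^{-1}\Sigma G=\Sigma G+g\rho G$. So (5.5) gives
$$\begin{aligned}\beta^*\beta&=\Sigma G+G^*\Sigma+g\rho G+G^*\rho^*g^T-G^*\rho^*\rho G+(g^T-\rho G)^*(g^T-\rho G)\\&=\Sigma G+G^*\Sigma+gg^T .\end{aligned}$$
The terms in $\omega$ cancel, and $gg^T=-F-F^T$. ∎

**Lemma 15.** *Let the source be regular, with $\Gamma<\infty$. If a future (4.1) satisfies $U\ge-E$ on $[0,t_1]$, then*
$$\sqrt{E+U(t_1)}\le\sqrt E+(2k+1)\sqrt\Gamma .$$

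**Proof.** Note A2 represents $Z$ by a family of undamped oscillators. We represent the source by a force acting on these oscillators, bound the force, and then balance the energy.

*Representation of the source.* By note A4, there is a real $\Lambda\ge0$ such that
$$\|\gamma\|^2+\operatorname{tr}K^TC+\operatorname{tr}\Lambda\Pi(K)\le\Gamma\quad\text{for all }K.$$
By (5.2), in the notation of Lemma 14, this reads
$$\operatorname{tr}K^T(C\Sigma^{-1}+C_0M)-\|KG^{-*}\Lambda^{1/2}\|^2\le\Gamma-\|\gamma\|^2.$$
The left side is a quadratic function of $K$ that is bounded above, so it has a maximizer $K_*$. Put $\Phi=K_*G^{-*}\Lambda^{1/2}$. The maximum equals $\|\Phi\|^2$, and stationarity gives
$$C\Sigma^{-1}+C_0M=2\Re\int dm\,\Phi\Lambda^{1/2}G^{-1}.$$
Direct integration gives $C_0=-2\Re\int dm\,\gamma g^TG^{-*}$, and we have $M\Sigma=I-\Sigma$. Hence $\Xi=[\Phi\ \ \gamma]$ satisfies
$$C=2\Re\int dm\,\Xi L,\qquad\|\Xi\|^2\le\Gamma.\tag{5.6}$$

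Define
$$\psi(\omega,t)=\Xi Ly(t)+\gamma e^{j\omega t},\qquad f(\omega,t)=\Xi\beta y(t).$$
Then
$$s(t)=2\Re\int dm\,\psi(\omega,t),\qquad\partial_t\psi=j\omega\psi+f,\qquad\psi(\omega,0)=\Xi\alpha.\tag{5.7}$$

*Size of the force.* By Lemma 14, $\beta^*\beta$ is a constant real matrix. Let $\beta_0$ be its non-negative definite square root. From (5.6) and note A1,
$$\|\psi(0)\|\le\sqrt\Gamma,\qquad\|f(t)\|\le\sqrt\Gamma\,|\beta_0e^{Ft}g|.\tag{5.8}$$
Lemma 14 and (5.1) also give
$$\int_0^\infty|\beta_0e^{Ft}|^2dt=\operatorname{tr}(I-\Sigma)\le k,\qquad\int_0^\infty|e^{Ft}g|^2dt=k.\tag{5.9}$$
By the Cauchy–Schwarz inequality,
$$\int_0^\infty|\beta_0e^{Ft}g|\,dt\le\int_0^\infty|\beta_0e^{Ft/2}|\,|e^{Ft/2}g|\,dt\le2k.\tag{5.10}$$

*Energy balance.* Let $x$ be as in note A2, so that $\partial_tx=j\omega x+u$, $x(0)=0$, and
$$U(t)=\int_0^tu^Ts\,d\tau-\|x(t)\|^2.$$
From (5.7),
$$2\langle x(t),\psi(t)\rangle=\int_0^t\big(u^Ts+2\langle x,f\rangle\big)d\tau,$$
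$$\|\psi(t)\|^2=\|\psi(0)\|^2+2\int_0^t\langle\psi,f\rangle\,d\tau .$$
To obtain these, apply the product rule at each $\omega$, where the terms in $j\omega$ cancel, and then integrate. Fubini's theorem applies because $\psi=O(\omega^{-2})$, $f=O(|\omega|^{-1})$, and $\|x\|$ is locally bounded. Combining the last three displays gives
$$E+U(t)+\|x(t)-\psi(t)\|^2=E+\|\psi(0)\|^2-2\int_0^t\langle x-\psi,f\rangle\,d\tau.\tag{5.11}$$

We may assume $E>0$, since the case $E=0$ follows by taking a limit. Define $r>0$ by
$$r(t)^2=E+\|\psi(0)\|^2+2\int_0^t\|x-\psi\|\,\|f\|\,d\tau .$$
On $[0,t_1]$ we have $E+U\ge0$. So (5.11) gives both $E+U\le r^2$ and $\|x-\psi\|\le r$. The latter implies $\dot r\le\|f\|$. Therefore
$$\sqrt{E+U(t_1)}\le\sqrt E+\|\psi(0)\|+\int_0^\infty\|f\|\,dt.$$
Now apply (5.8) and (5.10). ∎

**Lemma 16.**

1. *If $z^Te\not\equiv0$ for some $z\in\mathcal N$, then $W_{\rm lin}(0)=\infty$.*
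2. *For fixed $Z,F,g,\gamma$, the value $\Gamma$ is bounded on bounded sets of matrices $C$ whose columns are orthogonal to $\mathcal N$.*

**Proof.** 1. Take $|z|=1$, let $J$ be as in note A3, and use the load $v=(\epsilon I-J)u$. Then $(Z+\epsilon I-J)u=s$, and multiplying by $z^T$ gives $\epsilon z^Tu=z^Te$. Hence
$$U(t)=\epsilon\int_0^t|u|^2d\tau\ge\epsilon^{-1}\int_0^t(z^Te)^2d\tau.$$
Let $\epsilon\to0$.

2. The columns of $C_0$ are also orthogonal to $\mathcal N$. So, by (5.2), projecting the columns of $K$ onto $\mathcal N^\perp$ changes neither $\Pi(K)$ nor $\operatorname{tr}K^TC$. On matrices with columns in $\mathcal N^\perp$, the quadratic form $\|KG^{-*}\|^2$ is positive definite. The inequality $\operatorname{tr}\Pi(K)\ge0$ therefore bounds $|K|$ by a constant times $|C+C_0|$. ∎

## 6 Proofs of the main theorems

**Proof of Theorem 6.** By Lemma 16, we may assume that $e(t)\perp\mathcal N$ for all $t$, that is, the columns of $C$ are orthogonal to $\mathcal N$. We prove the inequality in this case, and show also that $W(E)<\infty$. For a regular source, which includes the case $k=0$, both assertions follow from Lemmas 13, 15 and 16.

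Otherwise $e\ne0$, so there is a unit vector $z\perp\mathcal N$. Put $s'=zg^Ty$ and $s_\epsilon=s+\epsilon s'$, and let $\Gamma_\epsilon$ be the value (5.3) for $s_\epsilon$. Since $\mathcal G(gg^T)=I$, the source $s'$ is regular. For the same reason, the determinant that tests the regularity of $s_\epsilon$ is a monic polynomial in $\epsilon$. So $s_\epsilon$ is regular for all small $\epsilon>0$. By Lemma 16,
$$\Gamma_*=\liminf_{\epsilon\downarrow0}\Gamma_\epsilon<\infty.$$

Fix $t_1$ and a current $u$ for which $U\ge-E$. Replacing $s$ by $s_\epsilon$ changes $U$ by $O(\epsilon)$, uniformly on $[0,t_1]$. Apply Lemma 15 to $s_\epsilon$, with $E+O(\epsilon)$ in place of $E$, and let $\epsilon\to0$. This gives
$$\sqrt{E+W(E)}\le\sqrt E+(2k+1)\sqrt{\Gamma_*}<\infty.\tag{6.1}$$

Next, take a load given by Lemma 13 for $s_\epsilon$. With this load fixed, $U(t)$ is a non-negative quadratic form in the source, so $\sqrt{U(t)}$ obeys the triangle inequality. By Lemmas 15 and 16, its value at $s'$ is bounded independently of $t$ and of the load. Connecting the load to $s$ therefore shows that
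$$\sqrt{W_{\rm lin}(0)}\ge\kappa^{-1}\sqrt{\Gamma_\epsilon}-O(\epsilon).$$
Hence $\sqrt{\Gamma_*}\le\kappa\sqrt{W_{\rm lin}(0)}$, and (6.1) completes the proof. ∎

**Proof of Theorem 7.** For $\mu>1$ and $\epsilon\ge0$, let
$$Z_0=\sum_{l=1}^k\frac1{\xi+\mu^l},\qquad Z=\frac1\xi+\epsilon Z_0,\qquad Q=\xi\prod_{l=1}^k(\xi+\mu^l),\qquad P=QZ .$$
For $\epsilon=0$ this system is in class 1. For $\epsilon>0$ it is a capacitor in series with $k$ parallel RC pairs, and is in class 2. In both cases, choose the past so that $s$ has Laplace transform $\phi/\xi$, where
$$\phi=\prod_{l=1}^k\frac{\xi-\mu^l}{\xi+\mu^l}.$$

*Linear loads.* We show that $W_{\rm lin}(0)\le\frac12$. A linear load at rest is either an open circuit, which extracts nothing, or has a PR impedance $Z_L$, possibly improper. Put
$$Z_2=\epsilon Z_0+Z_L,\qquad Z_3=\frac{Z_2}{1+\xi Z_2}.$$
The current has transform $\phi/(1+\xi Z_2)$, and $|\phi|\le1$ on $\mathbb C_+$. For $\sigma>0$, Parseval's theorem on the line $\lambda=\sigma+j\omega$ gives
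$$2\sigma\int_0^\infty e^{-2\sigma t}U\,dt=\int_0^\infty e^{-2\sigma t}uv\,dt\le\frac1{2\pi}\int\frac{\Re Z_2(\lambda)}{|1+\lambda Z_2(\lambda)|^2}\,d\omega\le\frac1{2\pi}\int\Re Z_3(\lambda)\,d\omega .$$
The rational function $Z_3$ is analytic on $\mathbb C_+$, and $0\le\lambda Z_3(\lambda)\le1$ for real $\lambda>0$. By contour integration, the last expression equals $\frac12\lim_{\lambda\to\infty}\lambda Z_3(\lambda)\le\frac12$. Letting $\sigma\to0$ gives $\liminf_{t\to\infty} U(t)\le\frac12$.

*A switched load.* Let $0=t_0<t_1<\dots<t_k$ and $\Delta_l=s(t_{l+1})-s(t_l)$. First take $\epsilon=0$. Then $v(0)=1$, $\dot v=\dot s-u$, and
$$\tfrac d{dt}(2U+v^2)=2v\dot s .\tag{6.2}$$
Fix $0<\vartheta<1$, and define $r_l>0$ by
$$r_0=1,\qquad r_{l+1}^2=r_l^2+2\vartheta r_l|\Delta_l|+\Delta_l^2.$$
Let $u$ be constant on each pulse $[t_l,t_l+\tau]$ and zero elsewhere. Choose the constants so that $v(t_l+\tau)=\vartheta r_l\operatorname{sign}\Delta_l$ for $l<k$ (with $\operatorname{sign}0=1$), and $v(t_k+\tau)=0$.

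Between pulses, $U$ is constant and $v$ changes by $\Delta_l+O(\tau)$. By (6.2) and induction, $2U+v^2=r_l^2+O(\tau)$ during pulse $l$. So $U=\frac12(1-\vartheta^2)r_l^2+O(\tau)$ after pulse $l<k$, and $U=\frac12r_k^2+O(\tau)$ after the last pulse.

During a pulse, $v$ stays within $O(\tau)$ of the interval between its end values. Hence $U$ is at least the smaller of its end values, less $O(\tau)$. During the first pulse, $\dot U=uv$ is bounded below by a positive constant until $v$ falls to $\vartheta$, and thereafter $U\ge\frac12(1-\vartheta^2)-O(\tau)$. Thus, for small $\tau$, there is a $c>0$ with $U(t)\ge c\min(t,1)$ for all $t$.

For $\epsilon>0$, the same current changes $U(t)$ by
$$-\epsilon\int_0^tu\,(Z_0u)\,dt'=O(\epsilon\min(t,1)).$$
So $U\ge0$ still holds for small $\epsilon$. Choose $\vartheta$ near $1$, then $\tau$ small, and then $\epsilon\geq 0$ small. Up to an arbitrarily small error, this gives
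$$W(0)\ge\tfrac12\Big(1+\sum_{l=0}^{k-1}|\Delta_l|\Big)^2.\tag{6.3}$$

*Choice of times.* Partial fractions give
$$s(t)=(-1)^k+\sum_{l=1}^k a_le^{-\mu^lt},\qquad a_l=2\prod_{l'\ne l}\frac{\mu^l+\mu^{l'}}{\mu^l-\mu^{l'}}.$$
As $\mu\to\infty$, we have $a_l\to2(-1)^{k-l}$. With $t_l=\mu^{-(k-l+1/2)}$ for $1\le l\le k$, it follows that $s(t_l)\to(-1)^l$. So the right side of (6.3) tends to $\frac12(2k+1)^2$. Finally, $W(0)>0$ implies $W_{\rm lin}(0)>0$ by Theorem 6. ∎

For $k=1$, the first two steps also apply with $\mu=1$ and $t_1\to\infty$. In Example 2 they give $W_{\rm lin}(0)\le\frac12$ and $W(0)\ge\frac92$. Theorem 6 then forces equality in both.

**Proof of Theorem 9.**

**1 ⇒ 2.** This holds because $W_{\rm lin}(E)\le W(E)$.

**2 ⇒ (P1), (P2).** Suppose that $(P+Q)(\lambda)z=0$ with $z\ne0$ and $\lambda\in\overline{\mathbb C}_+$. After multiplying $z$ by $j$ if necessary, $v=-i=\Re(ze^{\lambda t})$ is a nonzero trajectory of $\mathcal B$. It delivers infinite energy to unit resistors, contrary to condition 2. So $P+Q$ is nonsingular on $\overline{\mathbb C}_+$, which gives (P2).

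Put $S=(P+Q)^{-1}(P-Q)$. Condition (P1) says that $S$ is a contraction on $\overline{\mathbb C}_+$. Suppose that it fails. By the maximum principle, $|S(j\omega)z|>|z|$ for some $z\in\mathbb C^n$ and $\omega\ne0$. For $\lambda=\sigma+j\omega$ with $\sigma>0$, and for $h\in\mathbb C$, put
$$a=\Re(hze^{\lambda t}),\qquad b=\Re(hS(\lambda)ze^{\lambda t}).$$
Then $(i,v)=(a-b,a+b)\in\mathcal B$, and as $\sigma\to0$,
$$-\int_{-\infty}^0i^Tv\,dt=|h|^2\Big(\frac{|S(\lambda)z|^2-|z|^2}{4\sigma}+O(1)\Big).$$
For small $\sigma$, this is a positive definite form in $h\in\mathbb C\cong\mathbb R^2$. By Lemma 12, with $-F^T$ representing multiplication by $\lambda$, these are also trajectories of a linear load. They have finite initial energy, and $U(t)\to\infty$ when $h\neq0$. This contradicts condition 2, so (P1) holds.

**A reformulation of (P3°).** Assume (P1) and (P2). Condition (P3°) is unaffected by interchanges, so we may use the form in Lemma 5. By note A3, the vectors $p$ in (P3°) are exactly those with $p^T=z^TQ^{-1}$ for some $z\in\mathcal N$. By [H, note B2], such a $p$ is polynomial if and only if $z^Ts=0$ for every solution of $Q(\frac d{dt})s=0$. Also, $z^Te_0=0$ for every $z\in\mathcal N$. So (P3°) holds if and only if $e(t)\perp\mathcal N$ for every past and every $t$.

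**2 ⇒ 3.** We have shown (P1) and (P2). Condition (P3°) follows from the reformulation and part 1 of Lemma 16.

**3 ⇒ 1.** By the reformulation, $e(t)\perp\mathcal N$ for every past. The proof of Theorem 6 shows that $W(E)<\infty$ in this case. ∎

## 7 Conclusions

Under (P1) and (P2), and for loads that start with no energy, the largest possible advantage of nonlinear or time-varying passive loads grows as the square of the number of damped modes. For lossless transfer functions the exact constant is $(2k+1)^2$. In the presence of loss we have determined it only to within a factor of four, and we do not know whether that factor is needed. The two classes of load agree on finiteness, which holds for all pasts and initial energies exactly for weak positive-real pairs.

## Appendix A. Positive-real matrices and duality

**A1.** A proper PR matrix has the decomposition
$$Z=Z_s+\sum_l\frac{R_l}{\xi-j\omega_l}.$$
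Here the $\omega_l$ are real and distinct, $R_l=R_l^*\ge0$, and $Z_s$ is PR with all its poles in $\mathbb C_-$ (Anderson and Vongpanitlerd, 1973). Define the non-negative matrix measure
$$dm=\frac1{4\pi}\big(Z_s(j\omega)+Z_s(j\omega)^*\big)d\omega+\frac12\sum_lR_l\delta_{\omega_l}.$$
For matrix functions of $\omega$ with $n$ rows, put
$$\langle A,B\rangle=\Re\int\operatorname{tr}(A^*\,dm\,B),\qquad \|A\|^2=\langle A,A\rangle.$$
This is a real semi-inner product, and $\|A\alpha\|\le\|A\|\sup_\omega|\alpha(\omega)|$ for any vector function $\alpha$.

**A2.** Let $u$ be locally square integrable, and let it vanish or decay exponentially as $t\to-\infty$. Put $x(\omega,t)=\int_{-\infty}^te^{j\omega(t-\tau)}u(\tau)d\tau$, and write $x(t)$ for $x(\cdot,t)$. Then
$$Zu=Z_su+\sum_lR_lx(\omega_l,\cdot),\qquad \int_{-\infty}^tu^T(Zu)\,d\tau=\|x(t)\|^2.$$
For $Z_s$, the second identity is Parseval's theorem applied to $u$ truncated at $t$. For the remaining terms, it follows by differentiating $\frac12x^*R_lx$.

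**A3.** Let $\mathcal N$ be the set of $z\in\mathbb R^n$ for which the measure $dm\,z$ vanishes, and let $J=\frac12(Z(\infty)-Z(\infty)^T)$. If $z\in\mathcal N$, then $z^TR_l=0$ and $z^TZ_s=-z^TZ_s^\star$. The two sides of the last equation have their poles in opposite half-planes, so they are constant. Hence $z^TZ=z^TJ$.

Conversely, let $z^TZ=c^T$ be constant with $c^Tz=0$. Then $z^TR_l=0$ and $z^T(Z_s+Z_s^\star)z=0$, so $z\in\mathcal N$ by non-negativity.

**A4.** Let $\ell$ be a linear function on a finite-dimensional real space, and let $\Pi$ be a concave function on that space with real symmetric matrix values. Suppose that $\Pi(K)>0$ for some $K$, and that $\ell_*=\sup\{\ell(K)\mid\Pi(K)\ge0\}$ is finite. Then there is a real $\Lambda\ge0$ such that $\ell(K)+\operatorname{tr}\Lambda\Pi(K)\le\ell_*$ for all $K$ (Boyd and Vandenberghe, 2004, Section 5.9).
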